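\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\title{The Possible Phase Diagrams\\ of Root Reconstruction on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite Markov process runs down a $d$-ary tree whose edges have length $t$, and its state at the root is to be estimated from a distant level. We determine which sets of pairs $(d,t)$ can be the solvable region.

Solvability survives if $d$ is increased or if $t$ is divided by an integer, because the new tree contains the old one. We prove that there is no other constraint: every prescription of solvability and unsolvability on two compact sets that respects this rule is realized by some rate matrix.

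We also treat time-reversible models. For each $d$ there is an explicit interval of edge lengths on which symmetric rate matrices realize every such prescription.
\end{abstract}

\section{Introduction}

Let $T(d,t)$ be the tree with root $R$ in which every node has $d\ge2$ children and every edge has length $t>0$. A state from a finite alphabet is placed at $R$. It evolves away from $R$ as a Markov process with an irreducible rate matrix $Q$, independently on different branches, so that each edge is a channel $e^{tQ}$. The states on level $g$ form the \emph{pattern} $\partial$.

The reconstruction problem is \emph{unsolvable} if, for any two root states, the total variation distance between the two laws of $\partial$ tends to zero as $g\to\infty$. Otherwise it is \emph{solvable}. This is the notion called unsolvability in expectation in \cite[Section 7]{Manuel}. We write $\cS(Q)$ for the set of pairs $(d,t)$ at which the problem is solvable.

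Bounds on the flow of information from children to parent, such as those of Manuel \cite{Manuel}, improve as the edges get longer and the children fewer. They suggest that $\cS(Q)$ is the region below a critical curve. Our question is how much of this picture belongs to the problem itself: \emph{which sets can $\cS(Q)$ be?}

One constraint is easy to see. Write
\[
(d,t)\preceq(d',t')\quad\text{if $d\le d'$ and $t/t'$ is a positive integer.}
\]
In that case $T(d',t')$ contains a subdivision of $T(d,t)$, so solvability passes from $(d,t)$ to $(d',t')$. Theorem~\ref{thm:general} states that this is the only constraint. If $\cA$ and $\cB$ are compact sets of pairs, then
\[
\cA\subset\cS(Q)\quad\text{and}\quad\cB\cap\cS(Q)=\emptyset\qquad\text{for some }Q
\]
if and only if no pair of $\cA$ is $\preceq$ a pair of $\cB$. For example, some process is solvable on $T(2,1)$ and unsolvable on $T(1000,\,0.003)$. Another is solvable on the binary tree at the lengths $1,\frac12,\dots,\frac1{100}$, and at no length $t\ge\frac1{100}$ outside tiny neighbourhoods of these.

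The models of phylogenetics are usually reversible. Theorem~\ref{thm:symmetric} shows that symmetric rate matrices realize every prescription of this kind for edge lengths in the interval
\[
1\le t\le 1+\frac1{8d\log d}.
\]
For binary trees this interval contains $[1,1.09]$.

Both results come from one construction. A simple linear process writes entries in logs, and the state of the chain keeps only a random hash of each log. The root can be recovered when the logs are redundant enough to be decoded from their hashes. We design logs whose redundancy depends on the exact distances between the nodes.

Section~\ref{sec:previous} reviews earlier work, and Section~\ref{sec:schemes} introduces the linear processes. Section~\ref{sec:transfer} proves the core result, Theorem~\ref{thm:transfer}, which turns them into rate matrices. It is applied to general rate matrices in Section~\ref{sec:general} and to symmetric ones in Section~\ref{sec:reversible}.

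\section{Comparison with previous results}\label{sec:previous}

Let $\theta_1$ be the second eigenvalue of the channel in absolute value. The problem is solvable when $d|\theta_1|^2>1$ \cite{KS}. This bound is exact for the binary symmetric channel \cite{BRZ,EKPS} and, according to the recent preprint \cite{three}, for the symmetric channel on three states. It is also the threshold for robust reconstruction \cite{JM}. For the ordinary problem it is not exact in general \cite{Mossel}. Sufficient conditions for unsolvability of general channels follow from the contraction of a norm \cite{Manuel} or of relative entropy \cite{GP}.

A critical edge length exists for the Potts and binary asymmetric models \cite{Mossel}. Mossel, Roch and Sly \cite{MRS} pointed out that its existence was not known for general reversible models. Theorem~\ref{thm:symmetric} implies a negative answer, but our aim is the finer one of describing which phase diagrams occur. For Gibbs uniqueness, non-monotone behaviour on suitably built graphs appears in \cite{BHW}, and the branching number of a tree does not determine uniqueness for the Potts model \cite{PS}.

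We borrow several ideas. Secret sharing was brought into the reconstruction problem by Mossel and Peres \cite{MP}. The hashes are the random linear binning of source coding \cite{SW,Csiszar}, and the recursive correction of decoding failures is in the spirit of \cite{vN}. Section~\ref{sec:reversible} uses secret sharing along a monotone formula \cite{BL} and amplification by such formulas \cite{Valiant}. Its chain of logs resembles spatial coupling \cite{KRU}.

\section{Linear schemes on a $d$-ary tree}\label{sec:schemes}

\subsection{Registers, letters and logs}

Let $\mathbb T$ be the infinite tree in which every node has one parent and $d$ children, with segments of length $t$ as edges. We regard $T(d,t)$ as the part below a node $R$, and the level of an edge is that of its lower end. Distances between \emph{points} are metric. Distances between \emph{edges} are counted in steps, edges with a common node being at distance one. Throughout, $\alpha=(d-1)/d$.

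\begin{definition}
A \emph{scheme} consists of finitely many one-bit \emph{registers}, of \emph{logs} numbered $0,\dots,r$, and of finitely many \emph{letters}, each with a rate. A letter draws some fresh uniform bits, overwrites the registers, and writes some one-bit \emph{entries}, each in a specified log. The new register values and the entries are $\F$-linear in the old values and the fresh bits.

The scheme is \emph{symmetric} if the letters have a rate-preserving involution $\sigma\mapsto\sigma^*$ with the following property. The probability that $\sigma$ takes the registers from $z$ to $z'$ while writing given entries equals the probability that $\sigma^*$ takes them from $z'$ to $z$ while writing the same entries in the same logs, in a fixed and possibly different order.
\end{definition}

Letters occur along the edges of $\mathbb T$ as independent Poisson processes, and at a node the registers are copied to all child edges. A random choice made by a letter is shorthand for several letters that share its rate.

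Cut $\mathbb T$ at the letters. A \emph{variable} is a register on one of the resulting connected pieces, a fresh bit, or an entry. Join each output of a letter to the inputs that occur in it, and call the connected components \emph{clusters}. A cluster \emph{meets} the edges on which its variables live.

The scheme is \emph{tame} on a compact set of pairs $(d,t)$ if the expected number of edges met by the clusters that meet a given edge is bounded on that set. All clusters are then finite, and every variable is a linear form in the fresh bits of its cluster. A cluster is \emph{$w$-small} if the edges it meets are within distance $w$ of each other. By the Markov and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:small}
\mathbb E\,\#\{\text{entries on a given edge whose cluster is not $w$-small}\}=O(w^{-1/2}),
\end{equation}
uniformly on the compact set.

\subsection{Free entries and pivots}

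\begin{definition}
An entry of log $i$ is \emph{free} if, as a linear form, it is not a sum of other entries of the logs $i,\dots,r$. A random set of entries is a set of \emph{pivots} if every entry is a sum of its members. A set of entries has \emph{density} at most $p$ (at least $f$) if its expected size on every edge is at most $\alpha p$ (at least $\alpha f$).
\end{definition}

Different clusters use different fresh bits. So every entry is a sum of pivots from its own cluster. Likewise, an entry of log $i$ is free exactly when flipping some fresh bits of its cluster changes it and no other entry of the logs $i,\dots,r$.

\subsection{The rank of a set of edges}

For an edge $e$, let $1_e$ be the $\F$-valued indicator of the downward ends of $\mathbb T$ below $e$.

\begin{lemma}\label{lem:rank}
Let $F$ be a finite set of edges.
\begin{itemize}
\item[a)] The functions $1_e$, $e\in F$, have rank at least $\alpha|F|$.
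\item[b)] If $\sum_{e\in F}1_e=0$, then $F$ is a disjoint union of sets with zero sum, each having at least three edges and diameter at most $2|F|$.
\item[c)] Suppose that $F$ lies in a complete tree with $h$ levels. The functions from its leaves to $\F$ whose sum below every edge outside $F$ vanishes form a space of dimension at most $(\alpha+1/h)|F|$.
\end{itemize}
\end{lemma}

\begin{proof}
Order $F$ into a forest by ancestry. Call $e\in F$ covered if every downward ray from $e$ passes through another edge of $F$. A covered edge has at least $d$ children in the forest, so at most $|F|/d$ edges are covered. A topmost edge of any nontrivial linear relation is covered. Hence the uncovered edges are independent, which proves a).

For b), take a topmost edge of $F$ together with its children in the forest. This set has zero sum and at least three edges, and its depth is at most $|F|$. Remove it and repeat.

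For c), delete the edges outside $F$. The condition says that the function sums to zero on the leaves of each component that does not contain the root. A component with $k$ edges has at least $k/d$ nodes with a child in it, so it contains at most $1+\alpha k$ leaves. It therefore contributes at most $\alpha k$ to the dimension, unless it contains the root. The root component contributes at most $1+\alpha k$, and contributes only if $k\ge h$.
\end{proof}

\section{From schemes to rate matrices}\label{sec:transfer}

In this section $\cA$ and $\cB$ are compact subsets of $\{2,3,\dots\}\times(0,\infty)$, and we fix a scheme with the following property.
\begin{quote}
(H) The scheme is tame on $\cA\cup\cB$, and there are numbers $0\le p_i<f_i$, for $0\le i\le r$, such that the following holds. At each pair of $\cA$ there is a set of pivots whose part in log $i$ has density at most $p_i$. At each pair of $\cB$ the free entries of log $i$ have density at least $f_i$.
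\end{quote}
Fix numbers $p_i<p_i'<c_i<f_i'<f_i$. Only finitely many values of $d$ occur, and all estimates below are uniform in $t$.

\subsection{The hashed chain}

Take large integers $M$ and $\ell$. Run $M$ independent copies of the scheme, called \emph{lanes}. In each lane replace bits by words of $\F^\ell$, on which the letters act coordinatewise. Let $z$ denote the contents of all registers.

For each log $i$ add an \emph{accumulator} $y_i\in G_i=\F^{n_i}$, where $n_i=\lceil c_iM\ell\rceil$. An entry of log $i$ with value $v$ receives a fresh uniform \emph{tag} $j\in\{1,\dots,3^M\}$. The pair $(j,v)$ is its \emph{record}, and
\[
b_i(j,v)=H_{ij}v+b_{ij}
\]
is added to $y_i$. The matrices $H_{ij}$ and vectors $b_{ij}$ form the \emph{hash}. They are chosen uniformly and independently, and are then kept fixed.

The state of the chain is $(z,y_0,\dots,y_r)$. To make all rates positive, we also reset the state to a uniform one at a small rate, chosen last. The arguments below examine trees of bounded depth and have room to spare, so we carry them out without resets.

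If the scheme is symmetric, so is the resulting rate matrix $Q$. Indeed, tags are independent and identically distributed, and adding a given vector to an accumulator is an involution.

A \emph{configuration} on a finite tree lists the letters on each edge in order, with their lanes and tags. Fix a large constant $C$. A configuration is \emph{regular} if its tags are distinct and each edge carries at most $CM$ letters and at most $CM$ entries. On a fixed tree, regularity fails with probability exponentially small in $M$. The number of regular configurations is finite and does not depend on $\ell$. In the rest of this section, $O(1)$ and $o(1)$ refer to $\ell\to\infty$ with $M$ fixed.

\subsection{Unsolvability from free entries}

\begin{prop}\label{prop:unsolvable}
If $M$ is large, then with probability $1-o(1)$ over the hash the problem is unsolvable on $\cB$.
\end{prop}

\begin{proof}
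Call a free entry \emph{usable} if its cluster is $w$-small. By \eqref{eq:small}, choose $w$ so that the density of usable entries in log $i$ exceeds $f_i'$ by a fixed amount. Choose $h$ with $c_i(\alpha+1/h)<\alpha f_i'$ for all $i$. Put
\[
g_i=h+(r+1-i)w,\qquad g=g_0+w+1,
\]
and let $E_i$ be the set of edges of levels $g_i-h+1,\dots,g_i$. The cluster of a usable entry on $E_i$ involves neither the registers at the root nor those on level $g$.

Call a configuration on the first $g$ levels \emph{good} if it is regular and each edge of $E_i$ carries at least $\alpha f_i'M$ usable entries of log $i$. The lanes are independent, so this fails with probability at most $e^{-\kappa M}$ for some $\kappa>0$.

Fix a good configuration. Add arbitrary words to the usable entries of log $i$ on $E_i$, and consider the resulting change of $y_i$ on level $g_i$. We claim that this linear map is onto with probability $1-o(1)$.

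It suffices to treat one of the $h$-level trees that make up $E_i$. A nonzero functional on the target is a function $u$ from the leaves to $G_i$. Let $F\ne\emptyset$ be the set of edges below which $u$ has nonzero sum. By Lemma~\ref{lem:rank}c, at most $2^{n_i(\alpha+1/h)|F|}$ functionals have a given $F$. Since the tags are distinct, each of them annihilates the image with probability at most $2^{-\alpha f_i'M\ell|F|}$. A union bound proves the claim. We may thus assume that these maps are onto for every good configuration.

Now take two root states with the same registers. We couple the two processes by using the same configuration and shifting the fresh words of the second. Suppose that the configuration is good, and treat the logs in the order $r,r-1,\dots,0$.

When log $i$ is reached, the difference between the two values of $y_i$ at a node of level $g$ depends only on its ancestor on level $g_i$. This holds because the initial difference is constant and earlier shifts changed entries only on levels up to $g_{i+1}+w=g_i$. Cancel this difference by shifting the usable entries of log $i$ on $E_i$. No other entry of the logs $i,\dots,r$ changes.

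At the end the two patterns on level $g$ coincide. The shift depends only on the configuration, the hash and the root states, so the shifted words are still uniform. The coupling fails with probability at most $e^{-\kappa M}$.

For arbitrary root states, first use the same configuration and fresh words on $g'$ levels. Let $a(g')$ be the expected number of nodes of level $g'$ at which the registers of one lane depend on its registers at the root. The sequence $a$ is submultiplicative, and its sum is bounded by tameness. Hence there is $g'=O(\log M)$ with $Md^ga(g')\le1/4$.

Apply the previous coupling below each node of level $g'$ where the registers agree. The expected number of disagreeing nodes on level $g'+g$ is at most
\[
\tfrac14+d^{g'+g}e^{-\kappa M}\le\tfrac13 .
\]
Repeat below the disagreeing nodes, and use identical copies below the others. The number of disagreements tends to zero in mean, so the problem is unsolvable.
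\end{proof}

\subsection{Solvability from pivots}

Given integers $h$ and $w$, the \emph{message} of a node consists of the accumulators $h$ levels below it and of the set of records of each log on each edge of the next $w$ levels. Put $m=2h+w+2$. The next lemma computes the message of the root from those on level $m$, even if two of them are missing.

\begin{lemma}\label{lem:step}
There are $h$ and $w$ for which the following holds. Let $\varepsilon>0$ and let $M$ be large. With probability $1-o(1)$ over the hash, there are functions $\Psi_D$, indexed by the sets $D$ of at most two nodes of level $m$, with this property. At every pair of $\cA$ and for every root state, with probability at least $1-\varepsilon$, each $\Psi_D$ maps the messages of the level-$m$ nodes outside $D$ to the message of the root.
\end{lemma}

\begin{proof}
By \eqref{eq:small}, choose $w\ge1$ so that the pivots, together with all entries of clusters that are not $w$-small, have density in log $i$ smaller than $p_i'$ by a fixed amount. Put $\eta=\min_i(c_i-p_i')$. Constants $K$, $\delta$, $h_0$ and $h$ will be chosen in this order.

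\emph{The decoder.} Fix $D$. Let $T$ consist of the edges of the first $m+h+w$ levels that are not below a node of $D$. The \emph{lower part} of $T$ is its last $w$ levels, and $U$ is its set of nodes of level $m+h$. The given messages supply the accumulators on $U$ and the records in the lower part. Let $D^*$ be the set of the at most three edges immediately above $R$ and above the nodes of $D$.

A \emph{guess} assigns a set of records to each edge of $T$ and each log, subject to four conditions.
\begin{itemize}
\item[(G1)] The tags are distinct, and each edge has at most $CM$ records.
\item[(G2)] In the lower part the records are the given ones.
\item[(G3)] Some records, including all those in the lower part, can be marked so that every unmarked value is a sum of marked values on edges within distance $w$. Each edge outside the lower part and at distance more than $w$ from $D^*$ has at most $\alpha p_i'M$ marked records of log $i$.
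\item[(G4)] For some accumulators at the root, the records reproduce the accumulators on $U$.
\end{itemize}
The function $\Psi_D$ picks any guess and reads off the message of the root.

Call a configuration \emph{good} if it is regular and has two further properties. First, its entries admit a marking as in (G3) that is valid for all root registers and all fresh words. Second, on each edge at distance more than $h_0-w$ from $D^*$, at most $\delta M$ entries depend on the root registers.

For the first property, mark the pivots, the entries of clusters that are not $w$-small, and all entries in the lower part or within distance $w$ of $D^*$. The cluster of an unmarked entry lies in $T$ and does not reach the root. The second property concerns clusters of large diameter, so \eqref{eq:small} controls it once $h_0$ is large in terms of $\delta$. By the law of large numbers, the configuration is good with probability tending to one as $M\to\infty$.

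Fix a good configuration and the fresh words. For every root state the true records form a guess. We show that, with probability $1-o(1)$ over the hash, all guesses give the correct output for all root states at once.

\emph{A guess differs from the truth on few edges.} Let $F$ be the set of edges on which they differ. For a record $a$ of log $i$, let $\chi_a$ be the sum of $1_e$ over its true edge and its guessed edge, either of which may be absent. Conditions (G2) and (G4) give
\begin{equation}\label{eq:star}
\sum_a\chi_a\otimes b_i(a)\ \in\ \operatorname{span}\{1_e:e\in D^*\}\otimes G_i
\qquad\text{for every }i.
\end{equation}
Indeed, the left side is constant on the ends below $U$, constant on the ends below each node of $D$, and zero elsewhere.

Let $\kappa_i$ be the rank of the functions $\chi_a$ of log $i$. A tag belongs to at most two distinct records, one true and one guessed. Hence the vectors $b_i(a)$ are independent and uniform. For fixed root registers and a fixed assignment satisfying (G1)--(G3), the probability of \eqref{eq:star} is therefore at most $\prod_i2^{-n_i(\kappa_i-3)}$.

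Call a guessed record \emph{new} if it is not a true one. By Lemma~\ref{lem:rank}a, new records of log $i$ lie on at most $\kappa_i/\alpha$ edges. So at most $M\sum_ip_i'\kappa_i$ new records are marked, apart from those within distance $w$ of $D^*$. An assignment is determined by the root registers, the values of its marked new records, and $O(1)$ further choices. These choices specify the tags, the marks, the sums in (G3), and the positions of the true records that are used.

Thus the expected number of pairs of root registers and guesses with given ranks is at most
\[
O(1)\,2^{M\ell\,(C_1-\eta\sum_i\kappa_i)},
\]
where $C_1$ does not depend on $h$ or $M$. With probability $1-o(1)$, every guess therefore has $\sum_i\kappa_i\le C_1/\eta$.

This bounds the number of distinct nonzero functions $\chi_a$, and every edge of $F$ occurs in one of them. By Lemma~\ref{lem:rank}b, if a nonzero function is written in two ways as a sum of one or two indicators, each edge of one sum is within distance $8$ of an edge of the other. Hence $|F|\le K$, where $K$ does not depend on $h$ or $M$.

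\emph{The differences lie near $D^*$.} Put $W=\max(w,2K+6)$ and $h=h_0+KW$. Suppose that some edge of $F$ is at distance more than $h$ from $D^*$. By the pigeonhole principle $F=F'\cup F''$, where $F'$ is nonempty, at distance more than $h_0$ from $D^*$, and at distance more than $W$ from $F''\cup D^*$. Apply Lemma~\ref{lem:rank}b to each coordinate of \eqref{eq:star}. It shows that the contribution of the edges of $F'$ to the left side is zero.

Repeat the preceding count with the truth and the guess restricted to $F'$, redefining $\chi_a$, $\kappa_i$ and ``new'' accordingly. Now $\sum_i\kappa_i\ge1$, and the contribution vanishes with probability at most $\prod_i2^{-c_iM\ell\kappa_i}$.

On the other edges within distance $w$ of $F'$, the guess equals the truth. So the restricted data are determined by $O(1)$ choices, by at most $M\sum_ip_i'\kappa_i$ marked new values, and by the true values within distance $w$ of $F'$. These true values lie on at most $K_1=K(2d)^{w+1}$ edges, and at most $K_1\delta M$ of them depend on the root state. Choose $\delta<\eta/K_1$. The union bound is then $O(1)\,2^{M\ell(K_1\delta-\eta)}=o(1)$.

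\emph{The output is correct.} We have shown that every guess is correct on all edges at distance more than $h$ from $D^*$. These include the edges of levels $h+1,\dots,h+w$. A node of level $h$ has at least four grandchildren, one of which is not an ancestor of a node of $D$. A path through that grandchild down to $U$ stays at distance more than $h$ from $D^*$. So the guess also gives the correct accumulators on level $h$.

There are finitely many good configurations and sets $D$. By Markov's inequality, with probability $1-o(1)$ over the hash, decoding fails for at most a fraction $\varepsilon/2$ of the fresh words in each good configuration. The lemma follows.
\end{proof}

\begin{prop}\label{prop:solvable}
If $M$ is large, then with probability $1-o(1)$ over the hash the problem is solvable on $\cA$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:step} with $\varepsilon=d^{-2m}/8$. Given estimates of all messages on level $m$, look for a node $u$ such that $\Psi_{\{u,v\}}$ has the same output for all $v$, and return that output. Suppose that the event of the lemma holds and that every estimate is correct except possibly the one at $u^*$. Then $u^*$ qualifies, and any qualifying $u$ returns the output of $\Psi_{\{u,u^*\}}$, which is correct.

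Start with the true messages on level $Jm$ and apply this rule $J$ times. Let $\varepsilon_j$ be the largest error probability after $j$ steps, over all states of the node concerned. Different subtrees are independent given their root states, so
\[
\varepsilon_0=0,\qquad\varepsilon_{j+1}\le\varepsilon+d^{2m}\varepsilon_j^2 .
\]
Hence $\varepsilon_j\le2\varepsilon<1/4$ for all $j$.

The messages on level $Jm$ can be simulated from the pattern on that level, by the Markov property. So the accumulator $y_0$ at a fixed node of level $h$ can be recovered from that pattern with probability at least $3/4$. Take a uniform root state, so that this accumulator is uniform. If the problem were unsolvable, the pattern would become independent of all the states on level $h$ as $J\to\infty$. The success probability would then be at most $1/2$ in the limit, a contradiction.
\end{proof}

Choosing $M$, then $\ell$, then a hash, and finally the reset rate, we obtain the core result.

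\begin{theorem}[Transfer from schemes to rate matrices]\label{thm:transfer}
If a scheme satisfies \textup{(H)}, then there is a rate matrix $Q$ with positive off-diagonal entries such that $\cA\subset\cS(Q)$ and $\cB\cap\cS(Q)=\emptyset$. If the scheme is symmetric, $Q$ can be taken symmetric.
\end{theorem}

\section{The solvable set of a general rate matrix}\label{sec:general}

\begin{theorem}[Classification of phase diagrams]\label{thm:general}
Let $\cA$ and $\cB$ be compact subsets of $\{2,3,\dots\}\times(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[a)] Some irreducible rate matrix $Q$ on a finite alphabet has $\cA\subset\cS(Q)$ and $\cB\cap\cS(Q)=\emptyset$.
\item[b)] There are no $(d,a)\in\cA$ and $(d',t)\in\cB$ such that $d\le d'$ and $a/t$ is an integer.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $d\le d'$ and $a=jt$. In $T(d',t)$, keep $d$ of the edges below the root, extend each to a path of $j$ edges, and repeat. A pattern of $T(d',t)$ on level $jg$ thus contains a pattern of $T(d,a)$ on level $g$. This proves that a) implies b).

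Assume b). Let $t_-$ and $t_+$ be the smallest and largest lengths occurring in $\cA\cup\cB$. By compactness there is $0<\delta<\min(1,t_-/2)$ such that
\begin{equation}\label{eq:gap}
|a-jt|>2\delta\quad\text{for all }j\in\mathbb Z,\ (d,a)\in\cA,\ (d',t)\in\cB\text{ with }d\le d'.
\end{equation}
We build a scheme with a single log. We first describe it as if exact clocks were available.

\emph{Tests.} A test with parameters $(k,a)\in\cA$ and $\tau>0$ processes one bit as it travels down the tree. At time $\tau$ the bit is split into $k$ \emph{shares}, which are uniform subject to having that bit as their sum. At time $\tau+\delta$ one share, chosen uniformly, is kept and the others are discarded. The kept bit is treated in the same way at the times $\tau+a$ and $\tau+a+\delta$. The bit that remains is written in the log as a \emph{final entry}. We call $[\tau,\tau+\delta]$ and $[\tau+a,\tau+a+\delta]$ the \emph{windows} of the test.

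Choose finitely many tests, say $N$, with the following property. For every $(d,a')\in\cA$ and $s\in[1,1+t_+]$, some test with $k=d$ has the centres of its windows within $\delta/4$ of $s$ and $s+a'$.

\emph{Packets.} A packet is born with $\nu$ fresh bits, which are written in the log as \emph{birth entries}. At age $L$ it selects one of them uniformly, discards the others, and starts all $N$ tests on copies of the selected bit. Fix $\nu$ with
\[
\nu t_-/2>2t_+(N+1).
\]

\emph{The clock.} The registers form a tape. Ticks occur at rate $n$. A tick advances each packet by one cell and places a new packet in the first cell. An operation scheduled for age $u$ is performed after $\lfloor nu\rfloor$ ticks, with independent random choices at different ticks. This is a scheme.

If the tape has $J$ cells, two variables of a cluster are joined by a path with at most $2J$ ticks. The scheme is therefore tame once $de^{-nt}<1$ on $\cA\cup\cB$. For fixed $L$, a packet has boundedly many lineages. As $n\to\infty$, with probability tending to one, all its operations on all lineages occur within $\delta/10$ of their scheduled ages. We then call the packet \emph{punctual}.

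\emph{Pivots on $\cA$.} Let the tree be $T(d,a')$ with $(d,a')\in\cA$. Below any point there are nodes at distances $s$ and $s+a'$ for some $s\in[1,1+t_+]$. So for a punctual packet, each selection is followed by a test with $k=d$ in which every lineage branches inside both windows.

At such a branching, the $d$ branches keep $d$ different shares with probability $d!/d^d$. Hence the selected bit is a sum of final entries with probability at least $\sigma=(d!/d^d)^{d+1}$. Given the times of the ticks, these events are independent for different selections. A punctual packet makes at least $2^{(L-1)/t_+-1}$ selections, and each recovers a given birth entry with probability at least $\sigma/\nu$.

Taking $L$ and then $n$ large, a given birth entry fails to be a sum of final entries with probability at most $1/\nu$. Take as pivots these exceptional birth entries and all final entries. Since $\alpha\ge1/2$, their density is at most $2nt_+(N+1)$.

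\emph{Free entries on $\cB$.} Let the tree be $T(d',t)$ with $(d',t)\in\cB$, and consider a test of a punctual packet. Enlarge its windows by $\delta/2$ on each side. If $k>d'$, a window contains at most one node on each lineage, so at most $d'<k$ shares of any splitting are kept. If $k\le d'$, then by \eqref{eq:gap} one of the two windows contains no node, so only one share of each splitting in that window is kept.

In either case there is a window in which every splitting has a share that no lineage keeps. A flip of the input bit can be absorbed in those shares without changing any final entry. Thus all birth entries of a punctual packet are free, and for large $n$ the free entries have density at least $\nu nt_-/2$.

By the choice of $\nu$, property (H) holds. Theorem~\ref{thm:transfer} gives a).
\end{proof}

For a fixed $d$, the theorem describes the sets of solvable edge lengths up to an arbitrarily small error.

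\begin{cor}
Fix $d\ge2$ and $\varepsilon>0$. Let $S$ be a bounded, relatively closed subset of $(0,\infty)$ that is stable under division by positive integers. There is a rate matrix that is solvable on $T(d,t)$ for all $t\ge\varepsilon$ in $S$, and unsolvable for all $t\ge\varepsilon$ at distance at least $\varepsilon$ from $S$.
\end{cor}

\begin{proof}
Take $t_0>\sup S+\varepsilon$ and apply Theorem~\ref{thm:general} to the prescribed lengths up to $2t_0$. Every larger length is an integer multiple of one in $[t_0,2t_0]$, and so is unsolvable too.
\end{proof}

\section{The reversible case}\label{sec:reversible}

A tape that moves in one direction is not symmetric, so we need other tools. From now on $d$ is fixed and $\cA,\cB$ are sets of edge lengths. We first build a symmetric scheme in which one log is sensitive to $t$, at the price of many entries in a second log. We then couple many logs so that the sensitive one controls all the others.

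To \emph{refresh} a group of registers is to replace them by fresh bits. Refreshes at rate $\Lambda$ cut $\mathbb T$ into connected \emph{cells}. If $de^{-\Lambda t}<1$, the cell of a point is a subcritical percolation cluster, and its length has finite moments of all orders.

\subsection{A log that detects the edge length}

\begin{lemma}\label{lem:resonator}
Let $\cA,\cB\subset[1,1.4]$ be disjoint and compact. There are numbers $p<f$ and a symmetric scheme with logs $0$ and $1$, tame on $\cA\cup\cB$, with the following properties. On $\cA$ it has pivots whose part in log $0$ has density at most $p$. On $\cB$ the free entries of log $0$ have density at least $f$.
\end{lemma}

\begin{proof}
For $a\in\cA$ and $t\in\cB$, neither $a$ nor $2a$ is a multiple of $t$. Choose $0<\delta\le1/2$ so that both are always at distance at least $2\delta$ from $t\mathbb Z$. Call a point $x$ \emph{$\tau$-near} if its distance to some node is within $\delta/4$ of $\tau$. Call it \emph{$\tau$-far} if its distance to every node differs from $\tau$ by at least $\delta$.

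\emph{Detectors.} A detector for $\tau\ge1$ has registers $X_0,\dots,X_k$ and $Y_1,Y_2,Y_3$. It writes in log $1$ and has four kinds of letters.
\begin{itemize}
\item At rate $k/\tau$, the group $X$ is refreshed.
\item For each $1\le j\le k$, at rate $1$, the registers $X_{j-1}$ and $X_j$ are swapped.
\item At rate $\Gamma$, the group $Y$ is refreshed. One old bit and one new bit of $Y$, chosen uniformly and independently, are written.
\item At rate $\beta$, the \emph{reading} $X_k+Y_1+Y_2+Y_3$ is written.
\end{itemize}
This scheme is symmetric. Say that the detector is \emph{exposed} at $x$ if the value of $X_0$ at $x$ is a sum of its entries. We claim that the parameters can be chosen so that, for some $\sigma>0$,
\begin{equation}\label{eq:detect}
\Pr(\text{exposed at }x)\ \ge\sigma\ \text{ if $x$ is $\tau$-near},
\qquad\le\sigma/2\ \text{ if $x$ is $\tau$-far}.
\end{equation}

Follow the fresh bit that occupies $X_0$ at $x$. Let $q(s)$ be the probability that it occupies $X_k$ at a given point at distance $s$. It has to make $k$ swaps in the right order and avoid all refreshes. With $\psi(s)=se^{-s/\tau}$, this gives
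\[
e^{-2s}\psi(s)^k/k!\ \le\ q(s)\ \le\ \psi(s)^k/k! .
\]

Let $\kappa(x')$ be the probability that all three bits of the $Y$-cell of $x'$ are written at the ends of that cell. This requires three ends, and so a node inside the cell. If $\rho(x')$ is the distance from $x'$ to the nearest node, then
\[
\tfrac29e^{-\Gamma\rho(x')}\le\kappa(x')\le2e^{-\Gamma\rho(x')}.
\]

The detector is exposed at $x$ if our bit is read in a $Y$-cell whose three bits are all written. It is not exposed if each reading of our bit lies in a $Y$-cell with an unwritten bit and no other reading, for then those unwritten bits can be flipped together with ours. Events involving two readings have probability $O(\beta^2)$. Hence, uniformly in $x$ and $t$,
\[
\Pr(\text{exposed at }x)=\beta\int_{\mathbb T}q(|x-x'|)\,\kappa(x')\,dx'+O(\beta^2).
\]
As $\Gamma\to\infty$, the integral multiplied by $\Gamma$ lies between $\frac29(d+1)$ and $2(d+1)$ times $\sum_vq(|x-v|)$, up to an error that tends to zero uniformly. The sum is over the nodes $v$.

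Let $\psi_0$ be the minimum of $\psi$ on $[\tau-\delta/4,\tau+\delta/4]$. We have $\psi(\tau+\tau u)=\psi(\tau)e^{-(u-\log(1+u))}$, and $u^2/3\le u-\log(1+u)\le u^2$ for $|u|\le1/2$. So outside $(\tau-\delta,\tau+\delta)$ the ratio $\psi/\psi_0$ is bounded away from $1$, and it decays exponentially at infinity.

At near points the sum is at least $e^{-2(\tau+1)}\psi_0^k/k!$. At far points it is $o(\psi_0^k/k!)$ uniformly as $k\to\infty$, because the number of nodes within distance $s$ grows only exponentially. Choosing $k$ large, then $\Gamma$ large, and then any sufficiently small $\beta$ proves \eqref{eq:detect}.

\emph{A formula.} Treat exposure as a truth value, and take the OR of $\lceil n\sigma^{-n}\rceil$ ANDs of $n$ independent detectors for $\tau$. This \emph{block} is true with probability at least $1-e^{-n}$ at $\tau$-near points, and at most $(n+1)2^{-n}$ at $\tau$-far points.

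Choose a finite set of pairs $(s,a)$ that is a sufficiently fine net of $[1,3]\times\cA$. For each pair take the AND of three blocks, for $s$, $s+a$ and $s+2a$. Let $\Phi$ be the OR of all these ANDs, with independent detectors throughout.

If $t\in\cA$, every point has nodes below it at distances $s'$, $s'+t$ and $s'+2t$, for some $s'\in[1,3]$. It is therefore near for all three blocks of some pair.

If $t\in\cB$, the distances from a point to the nodes lie in two residue classes modulo $t$. Among any three of them, two differ by a multiple of $t$. By the choice of $\delta$, the point is far for at least one block of each pair.

For large $n$, it follows that at every point $\Phi$ is true with probability at least $0.9$ if $t\in\cA$, and at most $0.1$ if $t\in\cB$.

\emph{The secret.} Add a letter of rate $\epsilon$ that leaves the registers unchanged. It draws a fresh bit, the \emph{secret}, and writes it in log $0$. It then passes the secret down the formula $\Phi$. An OR gate gives its bit to each input, and an AND gate gives its inputs uniform bits whose sum is its own bit. Each detector thus receives a share, and the letter writes that share plus the detector's $X_0$ in log $1$. The scheme is still symmetric.

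By induction on the formula, if $\Phi$ is true, the secret is a sum of shares of exposed detectors. It is then a sum of entries of log $1$. If $\Phi$ is false, the secret can be flipped without flipping any share of an exposed detector.

\emph{Tameness.} Different cells are joined into one cluster only by readings and secret letters. Let $L_0$ bound the expected length of the cell of a point, over the finitely many kinds of groups. A cell is linked to other cells at a rate of at most $\lambda=\beta+\epsilon N$ per unit length, where $N$ is the number of detectors.

Distinct cells of one group are disjoint, and different groups are independent. So the expected number of chains of $j$ further distinct linked cells, starting from the cell of a given point, is at most $(\lambda L_0)^j$. The constant $L_0$ does not depend on $\beta$ or $N$. Taking $\beta<1/(4L_0)$ for all detectors and then $\epsilon$ small makes the scheme tame.

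\emph{Densities.} On $\cA$, take as pivots all entries of log $1$ and the secrets at which $\Phi$ is false. An edge carries on average at most $0.14\,\epsilon$ pivots of log $0$.

On $\cB$, consider a secret at which $\Phi$ is false. Flip it without flipping the share of any exposed detector. Each flipped share can be compensated by flipping the corresponding $X_0$ in a way that changes no entry of that detector. These changes stay within the clusters that the detectors would have without secret letters. With probability $1-O(\epsilon)$ no other secret letter touches those clusters, and the secret is then free. For small $\epsilon$, an edge carries on average at least $0.5\,\epsilon$ free secrets.
\end{proof}

\subsection{A chain of logs}

Consider one register, refreshed at rate $\Lambda$, with each refresh writing the old value and the new value. This scheme is symmetric. A cell writes its bit once at each of its ends. Put $x=\Lambda t>\log d$.

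There are two ways of counting one entry for each cell, and on a tree they give different averages. This difference drives the construction.

\begin{lemma}\label{lem:count}
\begin{itemize}
\item[a)] Give each entry the weight $1/k$, where $k$ is the number of ends of its cell. The expected weight on an edge is
\[
f(x)=x-1+\frac2{d+1}.
\]
\item[b)] One can choose one end of each cell so that the expected number of chosen ends on an edge is at most
\[
p(x)=x-1+\frac1d+\frac{d-1}2\,e^{-2x}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\vartheta=e^{-x}$. The cells contained in a given edge number $x-1+\vartheta$ on average, and each counts once in both a) and b).

The nodes of any other cell form a finite cluster $\mathcal C$ of bond percolation with parameter $\vartheta$ on the $(d+1)$-regular tree. By the mass-transport principle \cite[Chapter 8]{LP}, these cells put an expected weight $\frac2{d+1}\mathbb E[1/|\mathcal C|]$ on an edge, where $\mathcal C$ is the cluster of a fixed node. The same principle equates the mean degree $(d+1)\vartheta$ with $\mathbb E[2-2/|\mathcal C|]$. The weight is therefore $\frac2{d+1}-\vartheta$, which proves a).

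For b), take a lowest node of such a cell and choose uniformly one of the $d$ ends just below it. An edge receives an end chosen in this way with probability at most
\[
\frac{(1-\vartheta)^d}{d}\le\frac1d-\vartheta+\frac{d-1}2\,\vartheta^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Arbitrary phase diagrams for symmetric models]\label{thm:symmetric}
Let $d\ge2$ and $\gamma=1+1/(8d\log d)$. For any disjoint compact sets $\cA,\cB\subset[1,\gamma]$ there is a symmetric rate matrix, with positive off-diagonal entries, that is solvable on $T(d,t)$ for all $t\in\cA$ and unsolvable for all $t\in\cB$.
\end{theorem}

\begin{proof}
Take $\Lambda=2\log d$. For $t,t'\in[1,\gamma]$,
\[
f(\Lambda t)-p(\Lambda t')\ \ge\ \frac{d-1}{d(d+1)}-\frac{d-1}{2d^4}-\frac1{4d}
\ \ge\ \frac1d\Big(\frac13-\frac1{16}-\frac14\Big)>0 .
\]
Choose $K$ so large that
\[
f_*:=f(\Lambda)-2\gamma\Lambda/K\quad\text{exceeds}\quad p_*:=\max_{1\le t\le\gamma}p(\Lambda t).
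\]

Let $r\ge K$. Take independent copies of the one-register scheme, indexed by $j=1-K,\dots,r-K$. Give each entry an independent uniform \emph{offset} $u\in\{1,\dots,K\}$. An entry of copy $j$ with offset $u$ is written in log $\max(0,j+u)$. The resulting scheme is symmetric and tame.

A log $i\ge1$ receives each of the $k_i$ largest offsets from exactly one copy, where $k_i=\min(K,r-i+1)\ge1$. Choose pivots by Lemma~\ref{lem:count}b, independently of the offsets. On average an edge then carries at most $k_ip_*/K$ pivots of log $i$.

An entry of log $i\ge1$ is free if its offset is strictly larger than all other offsets in its cell. For one copy, let $\phi_u$ be the expected number of entries on an edge that have offset $u$ and this property. Then $\phi_u$ is nondecreasing in $u$.

In a cell with $k$ ends, a given entry has the strictly largest offset with probability at least $1/k-1/K$. An edge carries $2\Lambda t$ entries on average, so Lemma~\ref{lem:count}a gives $\sum_u\phi_u\ge f_*$. Hence an edge carries on average at least $k_if_*/K$ free entries of log $i$.

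Every log $i\ge1$ thus satisfies the inequality required by (H), with a margin of at least $(f_*-p_*)/K$ entries per edge. This margin does not depend on $r$. At most $K$ copies write in log $0$, so the density of their entries in that log is also bounded independently of $r$.

Now add independent copies of the scheme of Lemma~\ref{lem:resonator}, all writing their secrets in log $0$. Take enough copies that the sum of their gaps between free entries and pivots exceeds the bound just mentioned. Then log $0$ satisfies the inequality in (H), and the number of copies does not depend on $r$.

Finally, send each entry that these copies would write in their second log to a log chosen uniformly from $1,\dots,r$, and declare it a pivot. This preserves symmetry and tameness, and free entries remain free. It adds $O(1/r)$ pivots per edge to each log, which is less than the margin when $r$ is large. So (H) holds, and Theorem~\ref{thm:transfer} completes the proof.
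\end{proof}

\begin{cor}
For every $d\ge2$ and every $k$, some time-reversible model with uniform equilibrium frequencies changes between solvable and unsolvable at least $k$ times as the edge length runs from $1$ to $1+1/(8d\log d)$.
\end{cor}

The alphabets in these constructions are very large, and the results say nothing about models with four or twenty states. They also do not cover the stronger, patternwise unsolvability of \cite{Manuel}. We do not know whether the interval in Theorem~\ref{thm:symmetric} can be made arbitrarily long, subject to the divisibility rule of Theorem~\ref{thm:general}. The alternative is that every reversible model has a critical edge length up to a universal factor.

\end{document}
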